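# The Cost of Removing Constraints in Integer Programming: Tight Bounds for Polynomial Surrogate and Dual Search of Every Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear surrogate and Lagrangian methods guarantee success by passing to polynomials of high degree. We determine how the degree, the number of constraints retained and the number of subproblems trade off. Consider integer programs with a fixed number $m$ of inequality constraints, whose objective and constraint functions take integer values in $[0,R]$. Let each subproblem be built from polynomials of degree at most $p$ in these values and have $k$ constraints, $1\le k<m$. For every $p\ge2$, the number of subproblems necessary and sufficient in the worst case is of order $(1+(\ln R)/p)^{m-k+1}$. For $k=0$ the same order holds for testing optimality. The lower bounds cover all adaptive and randomized searches that see the problem only through its subproblems. In particular, removing one constraint by an equivalent reformulation can require degree of order $\ln R$, and that order suffices to aggregate all the constraints into one. The main tool is a volume inequality that carries the Passare–Rullgård bound for planar amoebas over to sign patterns of real polynomials in any dimension.

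**Key words:** Integer programming, Surrogate constraint, Dual search, Oracle complexity, Amoeba

## 1. Introduction

We study finite integer programs of the form

$$(P)\qquad \min\ f(x)\quad\text{s.t.}\quad g_i(x)\le b_i,\ \ i=1,\dots,m,\quad x\in X. \tag{1.1}$$

Here $X$ is a finite set of integer points. The numbers $b_i$ and all values of $f$ and $g=(g_1,\dots,g_m)$ belong to $\{0,1,\dots,R\}$, where $R\ge2$. A *subproblem of type* $(p,k)$ is a problem

$$\min\ G_0(f(x),g(x))\quad\text{s.t.}\quad G_j(f(x),g(x))\le0,\ \ j=1,\dots,k,\quad x\in X, \tag{1.2}$$

where $G_0,\dots,G_k$ are real polynomials of degree at most $p$.

A *search* knows $m$, $R$ and $b$, and learns about the instance only by submitting subproblems. It may choose them adaptively. For each one it receives an arbitrary optimal solution with its values of $f$ and $g$, or a report of infeasibility.

A Lagrangian relaxation has type $(1,0)$, and the surrogate relaxation of Glover (1968) has type $(1,1)$. Relaxations with several surrogate constraints have type $(1,k)$; see Karwan and Rardin (1980) and Müller et al. (2022). All of these can miss the optimum of $(P)$. Building on Li (1999), Li and Sun (2000) obtained a success guarantee by aggregating the constraints with a $t$-norm and raising the objective to a power. Their bounds on the two exponents grow at least linearly with the size of the data. This leaves open how much nonlinearity a guarantee needs, and how much is saved by retaining more constraints or solving more subproblems.

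Parts of the question have been treated in other fields.

- **One polynomial inequality.** Minsky and Papert (1969) showed that bounded degree does not suffice to merge two linear inequalities. Beigel et al. (1995), using the rational functions of Newman (1964), showed that degree $O(\ln R)$ suffices for any fixed number of them. Sherstov (2013) proved the matching lower bound, even for polynomials in the underlying zero-one variables.
- **Several polynomial inequalities.** Over the reals, an open orthant in $\mathbb R^m$ cannot be described by fewer than $m$ strict inequalities; see Scheiderer (1989), Bröcker (1991) and, for polytopes, Grötschel and Henk (2003). This gives no rate for bounded integer sets, where one inequality always suffices.
- **Several subproblems.** Eisenbrand et al. (2011) covered a slightly shrunken cube by polylogarithmically many ellipsoids inside the cube. Their lower bound concerns axis-parallel ellipsoids, and its exponent is one less than that of their upper bound.

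To illustrate the scales involved, let $m=2$, $R=10^6$ and $b_1=b_2=R/2$. Corollary 2.1 of Li and Sun (2000) asks for a surrogate constraint of degree about $3.5\times10^5$. Theorem 2.1 below gives one exact surrogate constraint of degree 84, or 49 singly constrained subproblems of degree 12.

The purpose of this paper is to determine the whole trade-off. For fixed $m$, for $1\le k<m$, and uniformly in $p\ge2$ and $R\ge2$, the least number of subproblems of type $(p,k)$ that guarantees an optimal solution is

$$\Theta\!\left(\Big(1+\frac{\ln R}{p}\Big)^{m-k+1}\right). \tag{1.3}$$

For $k=0$, (1.3) is the number needed to test whether a given feasible point is optimal. Thus each retained constraint lowers the exponent by one, until the last: the exponent is 2 for $k=m-1$, while one subproblem suffices for $k=m$. For $k\ge1$ the bound is attained with the original objective and without adaptivity. Transforming the objective therefore gains at most a constant factor.

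The upper bound combines the constructions of Beigel et al. (1995) and Eisenbrand et al. (2011). The contribution of the paper is the lower bound, valid for every degree and every $k<m$, and the volume inequality behind it.

Section 2 constructs surrogate constraints and treats single reformulations. Section 3 proves the volume inequality. Section 4 presents the search method and proves (1.3). Section 5 gives two applications, and Section 6 concludes.

## 2. Equivalent polynomial surrogate constraint formulations

We consider $q$ constraints $y_i\le b_i$ on the box $\{0,\dots,R\}^q$ and work with the slacks

$$u_i=b_i+\tfrac12-y_i .$$

A satisfied constraint has $\frac12\le u_i\le R+\frac12$, and a violated one has $u_i<0$. Put

$$J=\lceil\log_2(2R+1)\rceil,\qquad t=\lceil\log_5(q+1)\rceil .$$

**THEOREM 2.1.** *Let $p\ge2$. There are polynomials $G^1,\dots,G^N$ of degree at most $p$, with $N\le C(1+(\ln R)/p)^q$ and $C$ depending only on $q$, such that a point $y\in\{0,\dots,R\}^q$ satisfies $y\le b$ if and only if $G^\nu(y)\le0$ for some $\nu$. If $p\ge2qtJ$, one polynomial suffices.*

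*Proof.* Suppose first that $p\ge2qt$, and let $\ell=\lfloor p/(2qt)\rfloor$. The intervals $[2^{j-1},2^j]$, $0\le j<J$, cover $[\frac12,R+\frac12]$. Divide their indices into $\lceil J/\ell\rceil$ groups of size at most $\ell$. For a group $I$ define

$$\sigma_I(u)=\prod_{j\in I}\frac{(u-2^{j-1})^2}{u^2+4^{j-1}} .$$

Each factor is at least 1 for $u\le0$ and at most 1 for $u\ge0$. The $j$-th factor is at most $1/5$ on $[2^{j-1},2^j]$. For every choice of groups $I_1,\dots,I_q$, form the inequality

$$\sum_{i=1}^q\sigma_{I_i}(u_i)^t\le q\,5^{-t}. \tag{2.1}$$

Its right-hand side is less than 1, so it fails whenever some $u_i$ is negative. It holds when each $u_i$ lies in an interval of the group $I_i$. Clearing the positive denominators gives a polynomial inequality of degree at most $2qt\ell\le p$. There are $\lceil J/\ell\rceil^q\le(1+4qtJ/p)^q$ such inequalities, and only one if $\ell\ge J$.

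Now let $2\le p<2qt$. Cover $[\frac12,R+\frac12]$ by $O(q\ln R)$ intervals $[a,(1+\frac1{2q})a]$. For each $q$-tuple of left endpoints use the inequality $\sum_i(u_i/a_i-1)^2\le\frac14$. It holds on the corresponding product of intervals and fails if some $u_i$ is negative. Since $p$ is bounded in terms of $q$, the number of tuples is as claimed. □

Inequality (2.1) is a $t$-norm surrogate constraint applied after a rational transformation of the slacks. One might expect that removing a single constraint is much cheaper than merging all of them. The next theorem shows that it is not.

**THEOREM 2.2.** *Let $m\ge2$ and $b_1=\dots=b_m=\lfloor R/2\rfloor$. If a system of fewer than $m$ polynomial inequalities of degree at most $p$ has the same solutions in $\{0,\dots,R\}^m$ as $y\le b$, then*

$$p>\frac{\log_3R}{2m^3}.$$

*Proof.* Assume the contrary. Write the polynomials in the variables $u$, and discard those that vanish identically. Every vector of half-odd-integers with $|u_j|\le R/2$ is the slack vector of a point of the box.

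Let $\rho=3^{m+1}$ and $u_j=\rho^{a_j}/2$, where the $a_j$ are independent and uniform on $\{0,\dots,2m(m-1)p\}$. By assumption $u_j\le R/2$.

Fix one polynomial and an index $j$, and hold the other coordinates fixed. The base-$\rho$ logarithm of the largest absolute value of a term is a convex piecewise linear function of $a_j$. Its slopes are integers in $[0,p]$, so it has at most $p$ breakpoints. At most $2p$ values of $a_j$ are at distance less than 1 from a breakpoint. There are at most $m(m-1)$ pairs of a polynomial and an index. Hence some $u$ avoids all these events.

At this $u$, let $\alpha^0$ be the exponent of a largest term of one of the polynomials. That term remains largest when any one $a_j$ is changed by $\pm1$. Therefore the term with exponent $\alpha$ is smaller by a factor of at least $\rho^{\|\alpha-\alpha^0\|_\infty}$. Relative to the largest term, all the others together have absolute value at most

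$$\sum_{i\ge1}(2i+1)^m\rho^{-i}\le\sum_{i\ge1}3^{-i}=\tfrac12 .$$

So changing the signs of the $u_j$ by a vector $\epsilon\in\{\pm1\}^m$ multiplies the sign of the polynomial by $\epsilon^{\alpha^0}$.

Fewer than $m$ homogeneous linear equations in $m$ unknowns over $\mathbb F_2$ have a nonzero solution. Thus some $\epsilon\ne(1,\dots,1)$ preserves the signs of all the polynomials. The system then accepts an infeasible point, a contradiction. □

The random choice is an isolation argument in the style of Klivans and Spielman (2001). By Theorems 2.1 and 2.2, for every $1\le k<m$, the worst-case degree of an equivalent formulation with $k$ constraints lies between $\Omega(m^{-3}\ln R)$ and $O(m\ln m\ln R)$.

## 3. Logarithmic transformation

The last proof compared a feasible point with its reflections in the constraint hyperplanes. To count subproblems, we need the exact order of the volume, in logarithmic coordinates, of the points that can be separated from their reflections.

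In this section $c$ and $C$ are positive constants that depend only on the dimension $n$, and $|B|$ is the volume of a set $B$. For $s\in\mathbb R^n$ and $\epsilon\in\{\pm1\}^n$, write $\epsilon e^s=(\epsilon_1e^{s_1},\dots,\epsilon_ne^{s_n})$. Given real Laurent polynomials $P_1,\dots,P_K$ and a set $\Sigma\subseteq\{-1,0,1\}^K$, let

$$S=\{u\in(\mathbb R\setminus\{0\})^n\mid(\operatorname{sgn}P_1(u),\dots,\operatorname{sgn}P_K(u))\in\Sigma\}.$$

The *odd set* of $S$ is

$$O=\{s\in\mathbb R^n\mid \epsilon e^s\in S\text{ for an odd number of }\epsilon\in\{\pm1\}^n\}.$$

If $S$ lies in the positive orthant, then $O$ is its logarithmic image. The *width* of a Laurent polynomial in a variable is the difference between the largest and smallest exponents of that variable.

**THEOREM 3.1.** *Let $1\le K<n$, $r=n-K+1$, $A>0$ and $1\le\ell_1\le\dots\le\ell_n$. Suppose that every $P_i$ has width at most $A/\ell_j$ in the $j$-th variable, for all $j$. Put $\theta_j=A/\ell_j^2$. Then every axis-parallel box $B$ with sides $\ell_1,\dots,\ell_n$ satisfies*

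$$|O\cap B|\le C\,\theta_1\cdots\theta_r\,|B|. \tag{3.1}$$

*In particular, for polynomials of degree at most $p$, the odd set occupies a fraction at most $C(p/L)^r$ of any axis-parallel cube of side $L\ge1$.*

The second statement is the case $\ell_j=L$, $A=pL$. We prove (3.1) by induction on $n$, with $K$ fixed. A zero polynomial can be replaced by 1 after adjusting $\Sigma$, so we assume that all $P_i$ are nonzero. We disregard the null set of $s$ at which some $P_i(\epsilon e^s)$ vanishes.

The *amoeba* of a Laurent polynomial in two variables is the set of points $(\ln|z_1|,\ln|z_2|)$, where $z$ runs over its zeros in $(\mathbb C\setminus\{0\})^2$. Passare and Rullgård (2004) proved that its area is at most $\pi^2$ times the area of the Newton polygon.

**LEMMA 3.1.** (i) *If $n>K$ and there are $K$ variables in which all $P_i$ have width zero, then $|O|=0$.*

(ii) *Theorem 3.1 holds for $n=K+1$.*

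*Proof.* (i) Write $\epsilon=(\epsilon',\epsilon'')$, where $\epsilon''$ belongs to those $K$ variables. For fixed $s$, the sign of $P_i(\epsilon e^s)$ is a function of $\epsilon'$ times a character $\chi_i(\epsilon'')$. If $(\chi_1,\dots,\chi_K)$ has a nontrivial kernel, every sign vector occurs an even number of times. Otherwise this map is an automorphism of $\{\pm1\}^K$, and every sign vector occurs $2^{n-K}$ times.

(ii) Let $Q(z_1,z_2)$ be a real Laurent polynomial with no zero on the torus $|z_1|=u_1$, $|z_2|=u_2$. The winding number $\nu$ of $Q$ along the circle $|z_1|=u_1$ is the same for $z_2=u_2$ and $z_2=-u_2$. For these real values of $z_2$, conjugate symmetry shows that the argument changes by $\pi\nu$ along the upper half circle. Hence the product of the four numbers $Q(\pm u_1,\pm u_2)$ is positive.

Apply this to each $P_i$, each pair of variables $j<j'$ and each choice of signs for the other variables. On every slice of $B$, the corresponding amoeba occupies a fraction at most $\pi^2\theta_j\theta_{j'}\le\pi^2\theta_1\theta_2$.

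Thus, outside a fraction $C\theta_1\theta_2$ of $B$, each function $\epsilon\mapsto\operatorname{sgn}P_i(\epsilon e^s)$ has product 1 on every two-dimensional face of $\{\pm1\}^n$. Such a function is affine over $\mathbb F_2$. All fibers of an affine map $\mathbb F_2^{K+1}\to\mathbb F_2^K$ have even size, so $s\notin O$. □

From now on let $n\ge K+2$, and assume the theorem in dimension $n-1$. If $A<1$, all widths vanish and Lemma 3.1(i) applies. So let $A\ge1$.

The plan is to surround each $s$ by a parallelepiped on which only some terms of the $P_i$ matter, and to apply the induction hypothesis to its slices. We will add up the local estimates by comparing them with the Hessian determinant of a convex function.

Write $P_i=\sum_\alpha c_{i\alpha}u^\alpha$, with Newton polytope $\Delta_i$. Let $\varphi_i$ be the least concave function on $\Delta_i$ with $\varphi_i(\alpha)\ge\ln|c_{i\alpha}|$ for all terms. Define

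$$T_i(s)=\max_\alpha\{\ln|c_{i\alpha}|+\langle\alpha,s\rangle\},\qquad \Gamma_i(\alpha,s)=T_i(s)-\varphi_i(\alpha)-\langle\alpha,s\rangle .$$

As a function of $\alpha\in\Delta_i$, $\Gamma_i$ is convex, piecewise linear and nonnegative. It vanishes at the exponent $\alpha_i(s)$ of a largest term of $P_i(e^s)$.

For $\tau>0$ let $D_i(s,\tau)=\{\alpha\in\Delta_i\mid\Gamma_i(\alpha,s)\le\tau\}$. Let $\omega_i(s,\tau;h)$ be the length of the range of $\langle\alpha,h\rangle$ on this set. By convexity,

$$D_i(s,t\tau)-\alpha_i(s)\subseteq t\,\big(D_i(s,\tau)-\alpha_i(s)\big),\qquad t\ge1. \tag{3.2}$$

Consequently, for $\alpha\in\Delta_i$,

$$|\langle\alpha-\alpha_i(s),h\rangle|\le\big(1+\Gamma_i(\alpha,s)/\tau\big)\,\omega_i(s,\tau;h). \tag{3.3}$$

Now consider the smooth convex function

$$\Phi_\tau(s)=\tau\sum_{i=1}^K\ln\int_{\Delta_i}e^{(\varphi_i(\alpha)+\langle\alpha,s\rangle)/\tau}\,d\alpha+\frac12\sum_{j=1}^n\theta_js_j^2 .$$

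Each integral uses Lebesgue measure on the affine hull of $\Delta_i$, or a unit mass if $\Delta_i$ is a point. Logarithmic Laplace transforms and their Hessian ellipsoids are standard tools of convex geometry; see Bubeck and Eldan (2019). The Hessian of $\Phi_\tau$ is the positive definite form

$$H_\tau(s)[h]=\frac1\tau\sum_i\operatorname{Var}_i\langle\alpha,h\rangle+\sum_j\theta_jh_j^2, \tag{3.4}$$

where $\operatorname{Var}_i$ refers to the probability density on $\Delta_i$ proportional to $e^{-\Gamma_i(\alpha,s)/\tau}$.

**LEMMA 3.2.** (i) $c\,\omega_i(s,\tau;h)^2\le\operatorname{Var}_i\langle\alpha,h\rangle\le C\,\omega_i(s,\tau;h)^2$.

(ii) $H_{\tau/2}(s)\le CH_\tau(s)$.

(iii) *There is $\rho_0>0$, depending only on $n$, such that $H_\tau(s)[h]\le\rho_0^2\tau$ implies*

$$cH_\tau(s)\le H_\tau(s+h)\le CH_\tau(s).$$

*Proof.* We omit the index $i$.

(i) Let $v$ be the measure of $D=D(s,\tau)$. By (3.2), $D(s,t\tau)$ has measure at most $t^nv$ for $t\ge1$. Hence

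$$v/e\le\int e^{-\Gamma/\tau}\le\int(1+\Gamma/\tau)^2e^{-\Gamma/\tau}\le Cv .$$

The upper bound now follows from (3.3). For the lower bound, shrink $D$ by the factor $1/3$ towards a maximizer of $\langle\alpha,h\rangle$, and separately towards a minimizer. Each of the two resulting sets has probability at least $c$. The values of $\langle\alpha,h\rangle$ on them differ by at least $\omega/3$.

(ii) This follows from (i), (3.4) and $D(s,\tau/2)\subseteq D(s,\tau)$.

(iii) For small $\rho_0$, part (i) gives $\omega(s,\tau;h)\le\tau/4$. Put $\Gamma=\Gamma(\alpha,s)$. We have

$$\Gamma(\alpha,s+h)=\Gamma-\langle\alpha-\alpha(s),h\rangle+\mu,$$

where $\mu$ is the constant that makes the minimum over $\alpha$ zero. By (3.3), the inner product has absolute value at most $(\tau+\Gamma)/4$. Hence $0\le\mu\le\tau/4$, and

$$\tfrac34\Gamma-\tfrac\tau4\le\Gamma(\alpha,s+h)\le\tfrac54\Gamma+\tfrac\tau2 .$$

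Thus $D(s,\tau/3)\subseteq D(s+h,\tau)\subseteq D(s,2\tau)$. By (3.2), the ranges $\omega$ at $s$ and at $s+h$ agree within a factor 3 in every direction. Apply (i). □

To discard small terms without changing signs, we need to know that the polynomials are rarely small. We use Cartan's minimum modulus theorem (Levin, 1980, Chapter I, Theorem 11), which states the following. Let $\psi$ be holomorphic in $|\zeta|\le2e\varrho$, with $\psi(0)=1$ and maximum modulus $M_\psi$ there, and let $0<\xi\le3e/2$. Then

$$\ln|\psi(\zeta)|\ge-\Big(2+\ln\frac{3e}{2\xi}\Big)\ln M_\psi$$

for $|\zeta|\le\varrho$, outside discs whose radii have sum at most $4\xi\varrho$.

**LEMMA 3.3.** *Let $F$ be a Laurent polynomial in $n$ variables whose constant term has modulus 1. Let $x^0\in\mathbb R^n$ and $M\ge1$. Suppose that $|F(z)|\le e^M$ whenever $\big|\ln|z_j|-x_j^0\big|\le44$ for all $j$. Then, for every $\epsilon\in\{\pm1\}^n$ and $y\ge1$,*

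$$\big|\{x\in x^0+[-1,1]^n\mid |F(\epsilon e^x)|<e^{-y^nM}\}\big|\le Ce^{-y/2}.$$

*Proof.* We may assume $y\ge5$. Consider first an entire function $\psi$ with $|\psi|\le e^M$ on $|\operatorname{Re}\zeta|\le44$, and with $|\psi(\zeta_0)|\ge e^{-M}$ at a purely imaginary point with $|\zeta_0|\le\pi$. Apply Cartan's theorem to $\psi(\zeta_0+\zeta)/\psi(\zeta_0)$, with $\varrho=8$ and $2+\ln(3e/(2\xi))=(y-1)/2$. It gives $|\psi|\ge e^{-yM}$ on the segments $[-1,1]$ and $[-1,1]+\pi\sqrt{-1}$, outside a set of length $Ce^{-y/2}$.

The mean of $F$ over the torus $|z_j|=e^{x^0_j}$ is its constant term. So $|F|\ge1$ at some point of this torus. Starting there, replace the coordinates one at a time by real values $\epsilon_je^{x_j}$. At step $j$, use the one-variable estimate with $z_j=e^{x_j^0+\zeta}$ and with $y^{j-1}M$ in place of $M$. Fubini's theorem completes the proof. □

The next lemma is the local estimate. Its factor $\tau^{-1/2}$ will allow us to sum over all scales without losing a logarithm.

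**LEMMA 3.4.** *For every $s$ there are a power of two $\tau=\tau(s)$ with $1\le\tau\le CA$ and a parallelepiped $Q_s$ such that, with $H=H_\tau(s)$,*

$$Q_s\supseteq\{s+h\mid H[h]\le c\tau\},\qquad |Q_s|\le C\tau^{n/2}(\det H)^{-1/2}, \tag{3.5}$$

$$\frac{|O\cap Q_s|}{|Q_s|}\le C\,\tau^{-1/2}\,\frac{\det H}{\theta_{r+1}\cdots\theta_n}. \tag{3.6}$$

*Proof.* *Choice of scale and basis.* Let $\mu_\tau$ be the minimum of $\max_jH_\tau(s)[w_j]$ over all bases $w_1,\dots,w_n$ of $\mathbb Z^n$. Let $\tau\ge1$ be the least power of two with $\mu_\tau\le\kappa\tau$, where $\kappa$ is a small constant fixed below. The standard basis gives $\mu_\tau\le KA^2/\tau+A$. Hence $\tau$ exists and $\tau\le CA$.

By Hermite's inequality (see Lenstra et al., 1982, Proposition 1.6), $\mathbb Z^n$ has a basis $w_1,\dots,w_n$ whose values $\lambda_j=H[w_j]$ satisfy

$$\det H\le\lambda_1\cdots\lambda_n\le C\det H .$$

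Order it so that $\lambda_1\ge\dots\ge\lambda_n$. When scaled to have unit diagonal, its Gram matrix has trace $n$ and determinant at least $c$. Therefore

$$H\Big[\sum_jx_jw_j\Big]\ge c\sum_j\lambda_jx_j^2 . \tag{3.7}$$

Every basis contains a vector with $x_1\ne0$, so $\mu_\tau\le\lambda_1\le C\mu_\tau\le C\kappa\tau$. If $\tau>1$, then $\mu_{\tau/2}>\kappa\tau/2$, and Lemma 3.2(ii) gives

$$\lambda_1\ge c\kappa\tau . \tag{3.8}$$

One of the $n-j+1$ independent integer vectors $w_j,\dots,w_n$ has a nonzero entry among its first $j$ coordinates. Since $\theta_1\ge\dots\ge\theta_n$, (3.4) gives $\lambda_j\ge\theta_j$. So (3.6) will follow if we bound its left-hand side by

$$C\tau^{-1/2}\lambda_1\cdots\lambda_r . \tag{3.9}$$

*Change of variables.* Let $W$ have columns $w_j$, and substitute $u_l=e^{s_l}\prod_jz_j^{W_{lj}}$. In logarithmic coordinates this is the volume-preserving map $x\mapsto s+Wx$. Since $W$ is invertible modulo 2, the substitution permutes the orthants. It therefore carries odd sets to odd sets.

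Factoring out a largest term, write

$$P_i=e^{T_i(s)}z^{\nu_i}F_i(z),\qquad F_i(z)=\sum_\beta a_\beta z^\beta,\qquad |a_\beta|=e^{-\gamma_\beta},\quad\gamma_\beta\ge0,\quad\gamma_0=0 .$$

Here $\beta=W^{\mathsf T}(\alpha-\alpha_i(s))$ and $\gamma_\beta\ge\Gamma_i(\alpha,s)$. By (3.3) and Lemma 3.2(i),

$$|\beta_j|\le C(\tau+\gamma_\beta)\sqrt{\lambda_j/\tau}.$$

Choose a constant $a\in(0,1]$ so small that, with $L_j=a\sqrt{\tau/\lambda_j}$,

$$|\beta_j|\le\frac{\tau+\gamma_\beta}{8nL_j}. \tag{3.10}$$

Then fix $\kappa$ so small that $50\le L_1\le\dots\le L_n$. Both $a$ and $\kappa$ depend only on $n$. Define

$$Q_s=\{s+Wx\mid |x_j|\le L_j\text{ for all }j\}.$$

Statement (3.5) follows from (3.7) and $\lambda_1\cdots\lambda_n\ge\det H$.

*Truncation.* By (3.10), $\gamma_\beta\ge400\|\beta\|_1-\tau$, so $\sum_\beta e^{-\gamma_\beta/4}\le Ce^{\tau/4}$. If $\big|\ln|z_j|\big|\le2L_j$ for all $j$, then (3.10) also gives $|z^\beta|\le e^{(\tau+\gamma_\beta)/4}$. On that region, for every $t\ge0$,

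$$\sum_{\gamma_\beta\ge t\tau}|a_\beta z^\beta|\le Ce^{\tau/2-t\tau/2}. \tag{3.11}$$

The case $t=0$ shows that Lemma 3.3 applies to $F_i$, with $M=C\tau$, at every point $x^0$ of the box $|x_j|\le L_j$.

For $t\ge1$, let $F_i^t$ consist of the terms with $\gamma_\beta<t\tau$. Cover the box by at most $C|Q_s|$ cubes of side 2, and take $y=(ct)^{1/n}$ in Lemma 3.3. For large $t$, the resulting lower bound on $|F_i|$ exceeds the right-hand side of (3.11). Hence, outside a fraction $C\exp(-ct^{1/n})$ of the box, $F_i(\epsilon e^x)$ and $F_i^t(\epsilon e^x)$ have the same sign for all $i$ and $\epsilon$. For bounded $t$ this assertion holds trivially after increasing $C$.

Let $O^t$ be the odd set defined by $\Sigma$ and the polynomials $z^{\nu_i}F_i^t$. By (3.10), these have width at most $t\tau/(2L_j)$ in $z_j$. We distinguish two cases.

*Case 1: $\lambda_r\le a^4\tau^{-2}$.* Take $t=a/\sqrt{\tau\lambda_r}$, so that $t\ge\lambda_r^{-1/4}\ge1$. The widths in the $K$ variables $z_r,\dots,z_n$ are at most $1/2$, and hence zero. Lemma 3.1(i) gives $|O^t|=0$. The left-hand side of (3.6) is therefore at most

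$$C\exp\big(-c\lambda_r^{-1/(4n)}\big)\le C\lambda_r^{r+1}\le C\tau^{-2}\lambda_1\cdots\lambda_r .$$

*Case 2: $\lambda_r>a^4\tau^{-2}$.* Here $\lambda_1\ge c\tau$. This is (3.8) if $\tau>1$, and it follows from $\lambda_1\ge\lambda_r$ if $\tau=1$.

If $x\in O^t$, then $(x_2,\dots,x_n)$ lies in the odd set of one of the two slices $z_1=\pm e^{x_1}$. Apply the induction hypothesis to these slices, with sides $2L_2,\dots,2L_n$ and with $t\tau$ in place of $A$. It shows that $O^t$ occupies a fraction at most $Ct^{r-1}\lambda_2\cdots\lambda_r$ of the box.

Take $t=\tau^{1/(2r)}$. The left-hand side of (3.6) is then at most

$$C\tau^{1/2}\lambda_2\cdots\lambda_r+C\exp\big(-c\tau^{1/(2rn)}\big).$$

The first term is bounded by (3.9) because $\lambda_1\ge c\tau$. So is the second, because $\lambda_1\cdots\lambda_r\ge c\tau^{-2r}$. □

*Proof of Theorem 3.1.* Fix a power of two $\tau$ with $1\le\tau\le CA$. For a small constant $\rho\le\rho_0$, put

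$$\mathcal E(s)=\{s+h\mid H_\tau(s)[h]\le\rho^2\tau\}.$$

On this ellipsoid $\theta_jh_j^2\le CA$, so $|h_j|\le C\ell_j$. All such ellipsoids with centers in $B$ therefore lie in a box $B'$ with sides $C\ell_j$. Their volumes have a positive lower bound, since $H_\tau$ is bounded.

Among the points $s\in B$ with $\tau(s)=\tau$, choose a maximal family $s^1,s^2,\dots$ whose ellipsoids are pairwise disjoint. This family is finite. If $s\in B$ and $\tau(s)=\tau$, then $\mathcal E(s)$ meets some $\mathcal E(s^\nu)$. Lemma 3.2(iii), applied at a common point, shows that $H_\tau(s)$ and $H_\tau(s^\nu)$ agree within constant factors. Hence $H_\tau(s^\nu)[s-s^\nu]\le C\rho^2\tau$. For small $\rho$, (3.5) gives $s\in Q_{s^\nu}$.

Also by (3.5), $|Q_{s^\nu}|\le C|\mathcal E(s^\nu)|$. Using (3.6), disjointness and Lemma 3.2(iii), we obtain

$$\sum_\nu|O\cap Q_{s^\nu}|\le\frac{C\tau^{-1/2}}{\theta_{r+1}\cdots\theta_n}\int_{B'}\det H_\tau(s)\,ds. \tag{3.33}$$

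Since $\Phi_\tau$ is strictly convex, the integral equals the volume of $\nabla\Phi_\tau(B')$. The $j$-th coordinate of the gradient is $\theta_js_j$ plus a sum of $K$ means of $\alpha_j$, one over each $\Delta_i$. On $B'$ it stays in an interval of length $C\theta_j\ell_j+KA/\ell_j\le C\theta_j\ell_j$.

The integral is thus at most $C\theta_1\cdots\theta_n|B|$, and the sum above is at most $C\tau^{-1/2}\theta_1\cdots\theta_r|B|$. The parallelepipeds chosen for all values of $\tau$ cover $B$. Summing over $\tau=1,2,4,\dots$ proves (3.1). □

## 4. Surrogate search method and its optimality

For $1\le k<m$ and $p\ge2$, Theorem 2.1 leads to the following method.

**Polynomial Surrogate Search (PSS)**

*Step 1.* Put $q=m-k+1$. Construct the polynomials $G^1,\dots,G^N$ of Theorem 2.1 for the constraints $k,\dots,m$.

*Step 2.* For each $\nu$, minimize $f(x)$ over $x\in X$ subject to

$$g_i(x)\le b_i\quad(1\le i<k),\qquad G^\nu(g_k(x),\dots,g_m(x))\le0 .$$

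*Step 3.* If all these subproblems are infeasible, report that $(P)$ is infeasible. Otherwise return the best solution found.

**THEOREM 4.1.** *Fix $m$, and let $p\ge2$. For $1\le k<m$, (PSS) solves $(P)$ with $O((1+(\ln R)/p)^{m-k+1})$ subproblems of type $(p,k)$. Optimality of a given feasible point can be tested with $O((1+(\ln R)/p)^{m+1})$ subproblems of type $(p,0)$.*

*Proof.* The union of the feasible regions in Step 2 is the feasible region of $(P)$. This proves the first assertion.

For the second, let the given point have objective value $v$. If $v=0$, it is optimal. Otherwise apply Theorem 2.1 to the $m+1$ constraints $f\le v-1$, $g\le b$, and minimize each $G^\nu(f(x),g(x))$ over $X$. The point is optimal exactly when all the minima are positive. □

For $k=0$, bisection on $v$ finds an optimal solution at the cost of a further factor $O(\ln R)$. Table 1 gives the counts for the example of Section 1.

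*Table 1.* Subproblems solved by (PSS) for $m=2$, $k=1$, $R=10^6$.

| Degree $p$ | 4 | 12 | 28 | 84 |
|---|---|---|---|---|
| Subproblems | 441 | 49 | 9 | 1 |

To prove that no search does better in order, we first transfer Theorem 3.1 to integer points. Let

$$b=\lfloor R/2\rfloor,\qquad Z=\{0,\dots,R\}^n,\qquad Y=\{0,\dots,b\}^n .$$

**LEMMA 4.1.** *Let $1\le K<n$, $r=n-K+1$ and $R\ge27$. There is a probability distribution on $Y$ with the following property. If a subset of $Z$ is defined by the signs of $K$ polynomials of degree at most $p$, where $p\ge1$, and is contained in $Y$, then its probability is at most $C(p/\ln R)^r$. The constant $C$ depends only on $n$.*

*Proof.* Use the coordinates $u_j=b+\frac12-y_j$, in which $Y$ is the part of $Z$ in the positive orthant. Let $L=\frac13\ln R\ge1$, and choose $s$ uniformly in $[L,2L]^n$. Put $\tilde u_j=\lfloor e^{s_j}\rfloor+\frac12$. Since $\tilde u_j\le R/2$, all reflections of $\tilde u$ represent points of $Z$. We take the distribution of $\tilde u$.

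If $\tilde u$ belongs to the given subset, none of its other reflections does. So either $s\in O$, or some polynomial has different signs at $\epsilon e^s$ and $\epsilon\tilde u$ for some $\epsilon$. By Theorem 3.1, the first event has probability at most $C(p/L)^r$.

For the second event, round the coordinates one at a time. As a function of the coordinate being rounded, each polynomial vanishes identically or has at most $p$ zeros. A sign can therefore change only if $e^{s_j}$ falls in one of at most $2p$ unit intervals. These intervals do not depend on $s_j$, and each has probability at most $e^{-L}/L$. Summing over coordinates, polynomials and sign vectors gives at most $Cpe^{-L}/L\le C(p/L)^r$. □

In particular, any description of $Y$ within $Z$ as a union of systems of $K<n$ polynomial inequalities of degree at most $p$ uses $\Omega(((\ln R)/p)^{n-K+1})$ systems. This statement does not depend on a model of computation. It implies the bound for searches.

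**THEOREM 4.2.** *Let $0\le k<m$ and $p\ge1$. Suppose that a search, possibly randomized, uses at most $N$ subproblems of type $(p,k)$. Suppose that on every instance of $(P)$ it decides, with probability at least $2/3$, whether a given feasible point is optimal. Then*

$$N\ge c\,\Big(1+\frac{\ln R}{p}\Big)^{m-k+1},$$

*where $c>0$ depends only on $m$. The same bound holds for finding an optimal solution and its value. It holds even when $f$ and the $g_i$ are known coordinate functions of $x$.*

*Proof.* Finding the optimal value decides optimality, so it suffices to treat the decision problem. Take $n=m+1$, $x=(x_0,\dots,x_m)$, $f(x)=x_0$, $g_i(x)=x_i$ and $b_i=b$. Consider the sets

$$X_0=Z\setminus Y,\qquad X_y=X_0\cup\{y\}\quad(y\in Y).$$

The point $(b+1,0,\dots,0)$ is optimal for $X_0$. It is feasible but not optimal for every $X_y$. Thus $N\ge1$, and we may assume $R\ge27$. Let ties in the subproblems be broken by a fixed ordering of $Z$ in which $X_0$ precedes $Y$.

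Fix the random choices and run the search on $X_0$. To each submitted subproblem associate the set of points of $Z$ that satisfy its constraints and have a strictly smaller value of $G_0$ than the returned solution. If infeasibility was reported, omit the condition on $G_0$. This set contains no point of $X_0$, and it is defined by the signs of $K=k+1<n$ polynomials of degree at most $p$.

If $y$ belongs to none of these sets, the search receives the same answers on $X_y$ as on $X_0$, and it reaches the same decision. It declares optimality with probability at least $2/3$ on $X_0$ and at most $1/3$ on $X_y$. Hence each $y\in Y$ belongs to one of the sets with probability at least $1/3$.

Averaging over $y$ with the distribution of Lemma 4.1 gives

$$\tfrac13\le N\cdot C\,(p/\ln R)^{m-k+1}.$$

Together with $N\ge1$, this proves the theorem. □

Theorems 4.1 and 4.2 establish (1.3). The lower bound assumes no convexity or monotonicity of the polynomials and no bound on their coefficients. It does not even require the subproblems to be relaxations of $(P)$.

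## 5. Applications

Theorem 3.1 also has consequences outside dual search.

**PROBLEM 1.** In their work on the closest vector problem, Eisenbrand et al. (2011) asked how many ellipsoids contained in $[-1,1]^n$ are needed to cover $[-1+\delta,1-\delta]^n$. For fixed $n\ge2$ and $\delta\le1/e$, they proved the upper bound $O(\ln^n(1/\delta))$. They also proved the lower bound $\Omega(\ln^{n-1}(1/\delta))$ for axis-parallel ellipsoids.

In the coordinates $u_j=1-y_j$, each ellipsoid lies in the nonnegative orthant, and the ellipsoids together cover $[\delta,1]^n$. Their odd sets therefore cover a cube of side $\ln(1/\delta)$. Theorem 3.1 with $K=1$ and $p=2$ shows that $\Omega(\ln^n(1/\delta))$ ellipsoids are needed, whatever their orientation. Their upper bound is thus tight in every fixed dimension $n\ge2$.

**PROBLEM 2.** The Passare–Rullgård bound has no literal analogue for hypersurfaces in dimension $n\ge3$. The amoeba of $1+z_1+z_2+z_3$ already has infinite volume. Mikhalkin (2014) obtained an analogue for varieties of half the ambient dimension. For real hypersurfaces there is the following one.

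**COROLLARY 5.1.** *Let $P$ be a nonzero real Laurent polynomial in $n\ge2$ variables, with Newton polytope $\Delta$. Then*

$$\Big|\Big\{s\in\mathbb R^n\ \Big|\ \prod_{\epsilon\in\{\pm1\}^n}P(\epsilon e^s)<0\Big\}\Big|\le C\,|\Delta|,$$

*where $C$ depends only on $n$.*

*Proof.* Up to a null set, this is the odd set of $\{P<0\}$. For $n=2$ it lies in the amoeba, by the proof of Lemma 3.1(ii). If $|\Delta|=0$, a unimodular substitution makes one width zero, and Lemma 3.1(i) applies.

Otherwise repeat the argument of Section 3 with $K=1$ and $r=n$, omitting the quadratic term of $\Phi_\tau$. The Hessian remains positive definite because $\Delta$ has full dimension. The scale $\tau(s)$ exists because $H_\tau\to0$ as $\tau\to\infty$. The proof of Lemma 3.4 gives (3.5) and (3.6), with an empty product in the denominator.

For a bounded box $B$ and fixed $\tau$, the ellipsoids $\mathcal E(s)$, $s\in B$, lie in a bounded region by compactness. The covering argument therefore applies. Now $\nabla\Phi_\tau$ maps $\mathbb R^n$ injectively into $\Delta$, so $\int_{\mathbb R^n}\det H_\tau\le|\Delta|$. Summing over all powers of two gives $|O\cap B|\le C|\Delta|$ for every $B$. □

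## 6. Conclusions

For a fixed number of constraints, we have determined the number of polynomial subproblems that a success guarantee requires, at every degree $p\ge2$ and for every number $1\le k<m$ of retained constraints. For unconstrained subproblems, we have done the same for the test of optimality. A bounded number of subproblems can suffice only at degree $\Omega(\ln R)$, even when a single constraint is removed.

The results have three limits. First, they count subproblems and do not address the time needed to solve them; the constraints (2.1) are in general nonconvex. Second, the dependence of the constants in (1.3) on $m$ is not determined. Third, the polynomials act on the values of $f$ and $g$. Writing each variable in binary transfers the lower bounds to linear zero-one programs under that restriction. Polynomials in the individual binary variables, such as the penalties of Mochida and Yasuda (2026), are not covered. It would be interesting to know whether Theorem 2.2 has an analogue in that setting for $m\ge3$, as it does for $m=2$ by the theorem of Sherstov (2013).
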